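# A short proof of the convergence theorem for exploration sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasy and Sautmann (2021) make three claims about exploration sampling: the best treatment receives half of the sample; the other shares converge and equalize the rates of posterior learning; and expected policy regret vanishes at that same rate, which is constrained optimal. The third claim is false, and Ariu et al. (2021) replaced it by a claim about posterior regret. This note gives a short, self-contained proof of the first two claims and the corrected third claim, with almost sure convergence, for all Beta priors and wave sizes. The proof needs no tail bounds for Beta distributions and does not construct the optimal allocation in advance. Examples with three treatments show that both halves of the original third claim fail.

KEYWORDS: EXPLORATION SAMPLING, ADAPTIVE EXPERIMENTS, BEST ARM IDENTIFICATION, POSTERIOR CONVERGENCE

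## 1 Introduction

An experiment that is run to choose a policy should rule out every inferior policy quickly. For this purpose Kasy and Sautmann (2021), henceforth KS, introduced exploration sampling. It assigns treatment $d$ in proportion to $p^d(1-p^d)$, where $p^d$ is the posterior probability that $d$ is best. Their Theorem 1 describes the algorithm as the number of waves grows.

That theorem cannot be proved as printed, because its third claim, on frequentist expected regret, is false. Ariu et al. (2021) showed this, repaired the proofs of the first two claims, and proved the third for a posterior-weighted regret. A correction by KS, summarized in Rawat (2026), considers posterior expected regret. Theorem 1 below contains the first two claims of KS under their original assumptions, and the third claim for both posterior criteria. It implies the corrected Theorem 4.1 of Ariu et al. It also retains the original assertion about each inferior treatment's posterior probability, where the corrected statement covers only their sum.

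The proof of Ariu et al. is the simplest complete one that I know. It follows the analysis of top-two sampling by Russo (2016) and Shang et al. (2020), and rests on nine auxiliary results (their B.1–B.4 and C.1–C.5), several taken from those papers. One first solves for the optimal allocation and obtains matching upper and lower bounds on Beta tails. One then shows that a treatment above its optimal share is assigned with exponentially small probability. Finally, a summability criterion turns this into convergence of the shares.

Two changes remove most of this work. First, posterior rates follow from the convergence of $L^s$ norms to the supremum norm, in one argument that covers zero success rates, zero shares, and unbounded prior densities. Second, the upper limits of the shares are compared with each other rather than with a target. A single chain of inequalities shows that they are balanced and sum to one. Convergence follows, and so do existence and uniqueness of the optimal allocation.

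Several ingredients are not new. The balance equations are those of Russo (2016), and parallel those of Glynn and Juneja (2004). Lemma 1 is standard in this literature. Lemma 2 is an instance of the classical Laplace principle, and is the counterpart of Russo's Proposition 5, whose compactness assumptions exclude Beta priors. Step 1 of the main proof follows Russo and KS. The insight that an oversampled treatment stops being assigned is Russo's, and examining the last time an arm was pulled is a familiar device in bandit theory. Everything needed from these sources is proved below.

Section 2 fixes notation, Section 3 states the results, and Appendix A contains the proofs.

## 2 Setup

**Treatments and outcomes.** There are $k\ge2$ treatments with binary outcomes and fixed success rates $\boldsymbol\theta\in[0,1]^k$. Each wave $t=1,2,\dots$ consists of $N\ge1$ new, independently sampled units, of which $n_t^d$ receive treatment $d$. A *design* is any rule that chooses these numbers using past data and independent randomization. After $T$ waves, treatment $d$ has $m_T^d$ observations and $r_T^d$ successes. Its share of the sample is $\bar q_T^d=m_T^d/(NT)$.

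**Beliefs.** The prior $\Pi_0$ on $X=(0,1)^k$ is a product of arbitrary Beta distributions, and $\Pi_T$ is the posterior after wave $T$. Points of $X$ are written $\boldsymbol x$, to distinguish them from the true $\boldsymbol\theta$. Going into wave $T+1$, the posterior probability that $d$ is best is
$$p_{T+1}^d=\Pi_T\big(x^d>x^j\text{ for all }j\ne d\big).$$
All other probabilities are conditional on $\boldsymbol\theta$.

**Policy choice and regret.** The chosen policy $d_T^*$ maximizes the posterior mean. With $\Delta^d=\max_j\theta^j-\theta^d$, define
$$R(T)=E\big[\Delta^{d_T^*}\big],\qquad W(T)=\sum_d\Delta^d\,p_{T+1}^d,\qquad B(T)=\int\big(\max_jx^j-x^{d_T^*}\big)\,d\Pi_T .$$
These are the expected policy regret of KS, the posterior-weighted regret of Ariu et al., and posterior expected regret.

**Rates.** A positive sequence $a_T$ has *rate* $\gamma$ if $-\frac1{NT}\log a_T\to\gamma$. The same term is used along subsequences. The rate of a full sequence is unaffected by shifting its index by one.

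## 3 Exploration sampling

Exploration sampling uses the assignment shares
$$q_t^d=S_t\,p_t^d(1-p_t^d),\qquad 1/S_t=\sum_jp_t^j(1-p_t^j).$$
The proof requires only that $E[n_t^d\mid\text{waves }1,\dots,t-1]=Nq_t^d$. This covers independent assignment of units as well as the randomized rounding of KS.

### 3.1 Large-sample behavior

**Shares and posterior regret.** Label the best treatment $1$. For $d\ne1$ and $v\ge0$, let
$$G^d(v)=\min_{0<y<1}\Big[\tfrac12K(\theta^1,y)+vK(\theta^d,y)\Big],\qquad K(a,y)=a\log\frac ay+(1-a)\log\frac{1-a}{1-y},$$
with $0\log0=0$. (The appendix of KS has the arguments of $K$ in the opposite order. The order here is the corrected one of Ariu et al.)

**Theorem 1** *Assume that $\theta^d<\theta^1<1$ for all $d\ne1$. There is exactly one vector of shares $\bar{\boldsymbol q}$ and one number $\Gamma^*$ such that*
$$\bar q^1=\tfrac12,\qquad\sum_{d\ne1}\bar q^d=\tfrac12,\qquad G^d(\bar q^d)=\Gamma^*\quad\text{for all }d\ne1,\tag{3.1}$$
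*and $\Gamma^*>0$. The following statements hold almost surely.*

1. *Under exploration sampling, $\bar q_T^1\to1/2$.*

2. *Under exploration sampling, $\bar q_T^d\to\bar q^d$ and $p_T^d$ has rate $\Gamma^*$, for every $d\ne1$.*

3. *Under exploration sampling, $W(T)$ and $B(T)$ have rate $\Gamma^*$. Under any design, on the event that $\bar q_T^1\to1/2$,*
$$\limsup_{T\to\infty}-\tfrac1{NT}\log W(T)\le\Gamma^*,\qquad\limsup_{T\to\infty}-\tfrac1{NT}\log B(T)\le\Gamma^*.$$
*Both inequalities are strict if the shares converge to a limit other than $\bar{\boldsymbol q}$.*

Appendix A begins with two lemmas that translate shares into posterior rates under any design. The main proof then has four steps. Step 1 establishes claim 1. Step 2 shows that an inferior treatment approaches its highest long-run share at times when it is the hardest one to rule out. Step 3 deduces claim 2, and Step 4 deduces claim 3.

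**Frequentist regret.** The original third claim asserts that $R(T)$ has rate $\Gamma^*$, and that no other shares giving one half to the best treatment make $R(T)$ vanish faster. Each assertion fails.

**Proposition 1** *Maintain the assumptions of Theorem 1.*

1. *Suppose that $k\ge3$ and $\theta^2=\theta^3=\max_{d\ne1}\theta^d>0$. Under exploration sampling, $R(T)$ has rate $0$.*

2. *Suppose that $\boldsymbol\theta=(8/9,0,0)$, $N=6$, and the prior is uniform. Under the fixed assignment $(n_t^1,n_t^2,n_t^3)=(3,2,1)$, we have $\liminf_T-\frac1{NT}\log R(T)>\Gamma^*$.*

By part 1, no other positive constant in place of $\Gamma^*$ would rescue the original claim. The counterexample of Ariu et al. uses the lower bound of Carpentier and Locatelli (2016) and needs a very large number of treatments. The mechanism in part 1 has been noticed for other top-two algorithms: Bandyopadhyay et al. (2024) describe how tied inferior arms can absorb the sample, and Komiyama et al. (2025) report subexponential error probabilities.

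## A Proofs

Randomness enters the proof of Theorem 1 through three facts, each of which holds almost surely for all $d$.

**(a)** *Under any design, if $m_T^d\to\infty$ then $r_T^d/m_T^d\to\theta^d$.* This is the strong law of large numbers, since the successive outcomes of $d$ can be read from an i.i.d. sequence drawn in advance.

**(b)** *Under exploration sampling, $\bar q_T^d-\frac1T\sum_{t\le T}q_t^d\to0$.* This is the strong law for the bounded martingale differences $n_t^d/N-q_t^d$. In particular, claims 1 and 2 apply equally to realized and to average intended shares.

**(c)** *Under exploration sampling, for all large $t$, if $n_t^d\ge1$ then $q_t^d\ge t^{-2}$.* This is the first Borel–Cantelli lemma, since
$$P(n_t^d\ge1,\ q_t^d<t^{-2})\le E\big[n_t^d\,\mathbf 1(q_t^d<t^{-2})\big]\le Nt^{-2}.$$

In Sections A.1 and A.2, fix a sample path on which the applicable facts hold.

### A.1 From shares to posterior rates

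For a vector of shares $\boldsymbol w$, let $I_{\boldsymbol w}(\boldsymbol x)=\sum_jw^jK(\theta^j,x^j)$. This function is nonnegative on $X$ and tends to $0$ as $\boldsymbol x\to\boldsymbol\theta$.

**Lemma 1** *For $d\neq1$, the function $G^d$ is strictly increasing, with $G^d(0)=0$. If $w^1=1/2$, then $\inf\{I_{\boldsymbol w}(\boldsymbol x):x^d>x^1\}=G^d(w^d)$.*

**Proof:** Since $\partial_yK(a,y)=\frac{y-a}{y(1-y)}$, the minimum defining $G^d(v)$ is attained at $y_v=\frac{\theta^1/2+v\theta^d}{1/2+v}\in(\theta^d,\theta^1]$. Hence $G^d(0)=0$, and for $v'<v$,
$$G^d(v')\le G^d(v)-(v-v')K(\theta^d,y_v)<G^d(v).$$

Given $\boldsymbol x$ with $x^d>x^1$, let $y$ be the point of $[\theta^d,\theta^1]$ nearest to $x^1$. It lies weakly between $\theta^1$ and $x^1$, and weakly between $\theta^d$ and $x^d$. Replacing both coordinates by $y$ therefore cannot increase $I_{\boldsymbol w}$, so $I_{\boldsymbol w}(\boldsymbol x)\ge G^d(w^d)$. The bound is approached as $x^1,x^d\to y_{w^d}$ and $x^j\to\theta^j$ for all other $j$. □

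**Lemma 2** *Let $g\ge0$ be a bounded measurable function on $X$ such that $A=\{g>0\}$ is open and nonempty. Under any design, along any subsequence on which $\bar{\boldsymbol q}_T\to\boldsymbol w$, the integral $\int g\,d\Pi_T$ has rate $\inf_AI_{\boldsymbol w}$.*

**Proof:** Define
$$f_T(\boldsymbol x)=\prod_j(x^j)^{\frac{r_T^j}{NT}}(1-x^j)^{\frac{m_T^j-r_T^j}{NT}},\qquad f(\boldsymbol x)=\prod_j(x^j)^{w^j\theta^j}(1-x^j)^{w^j(1-\theta^j)},$$
so that the likelihood is $f_T^{NT}$. Each exponent in $f_T$ converges to the corresponding exponent in $f$, by (a) if $w^j>0$ and trivially if $w^j=0$. Fix $c\in(0,1)$. The exponents are nonnegative, so each is eventually at least $c$ times its limit. From then on, $f_T\le f^c$ on all of $X$.

Let $\|\cdot\|_s$ be the $L^s$ norm under the probability measure proportional to $g\,d\Pi_0$. These norms increase with $s$, so for fixed $s\ge1$ and large $T$,
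$$\|f_T\|_s\le\|f_T\|_{NT}\le\big(\sup\nolimits_Af\big)^c.$$
The left side tends to $\|f\|_s$ by bounded convergence. As $s\to\infty$, this tends to $\|f\|_\infty$, which equals $\sup_Af$ because $f$ is continuous and the measure has positive density on the open set $A$. Letting also $c\to1$ gives $\|f_T\|_{NT}\to\sup_Af$.

Apply this to $g$ and to the constant function $1$. Normalizing constants have $NT$-th roots tending to one, so Bayes' rule gives
$$\Big(\int g\,d\Pi_T\Big)^{\frac1{NT}}=\left(\frac{\int gf_T^{NT}\,d\Pi_0}{\int f_T^{NT}\,d\Pi_0}\right)^{\frac1{NT}}\longrightarrow\frac{\sup_Af}{\sup_Xf}=\exp\big(-\inf\nolimits_AI_{\boldsymbol w}\big).$$
The last equality holds because $f$ is proportional to $e^{-I_{\boldsymbol w}}$ and $\inf_XI_{\boldsymbol w}=0$. □

Take $g$ to be the indicator of $\{x^d>x^1\}$, and then of the union of these sets over $d\ne1$. Along any subsequence on which $\bar{\boldsymbol q}_T\to\boldsymbol w$ with $w^1=1/2$, the lemmas show that
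$$\Pi_T(x^d>x^1)\text{ has rate }G^d(w^d),\qquad1-p_{T+1}^1\text{ has rate }\min_{j\ne1}G^j(w^j).\tag{A.1}$$

### A.2 Proof of Theorem 1

The number $1/S_t$ is the probability that two independent draws from $\boldsymbol p_t$ differ. They differ if exactly one equals $d$, and they agree if both do. Hence $2p_t^d(1-p_t^d)\le1/S_t\le1-(p_t^d)^2$ for every $d$. It follows that
$$\frac{p_t^d}{1+p_t^d}\le q_t^d\le\frac12,\qquad\text{and}\qquad q_t^d\le\frac{p_t^d}{2p_t^1(1-p_t^1)}.\tag{A.2}$$

**Step 1: no treatment is abandoned, and the best one receives half of the sample.**

If $m_T^j\to\infty$, the Beta posterior of $x^j$ concentrates at $\theta^j$, since its mean tends to $\theta^j$ by (a) and its variance tends to zero. Otherwise this posterior is eventually a fixed Beta distribution.

Suppose that $m_T^d$ stays bounded, and pick $c\in(\theta^1,1)$. Then
$$p_{T+1}^d\ge\Pi_T(x^d>c)\prod_{j\ne d}\Pi_T(x^j<c),$$
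and every factor has a positive limit. By (A.2) and (b), $\liminf_T\bar q_T^d>0$, a contradiction.

Thus all the posteriors concentrate, and $p_t^1\to1$. Now (A.2) gives $q_t^1\to1/2$, and (b) gives claim 1.

**Step 2: at its highest share, a treatment is the hardest to rule out.**

Let $u^j=\limsup_T\bar q_T^j$ for each $j$, and fix $d\ne1$. Treatment $d$ is assigned infinitely often, and its share can rise only in waves in which it is assigned. Its upper limit is therefore approached along such waves. Since $|\bar q_{T+1}^d-\bar q_T^d|\le1/T$, there is a subsequence of $T$ on which $n_{T+1}^d\ge1$ and $\bar q_T^d\to u^d$. By compactness, refine it so that $\bar{\boldsymbol q}_T\to\boldsymbol w$. Then
$$w^1=\tfrac12,\qquad w^d=u^d,\qquad w^j\le u^j\ \text{ for all }j.$$

Far enough along this subsequence, $q_{T+1}^d\ge(T+1)^{-2}$ by (c), and $p_{T+1}^1\ge1/2$ by Step 1. The last bound in (A.2), followed by two inclusions of events, gives
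$$\frac{1-p_{T+1}^1}{(T+1)^2}\ \le\ p_{T+1}^d\ \le\ \Pi_T(x^d>x^1)\ \le\ 1-p_{T+1}^1 .$$
The outer terms differ by a polynomial factor, so all four terms have the same rate along the subsequence. By (A.1), this rate is
$$G^d(u^d)=\min_{j\ne1}G^j(w^j).\tag{A.3}$$

**Step 3: the shares converge, and their limit equalizes the rates.**

Apply Step 2 to a treatment $d\ne1$ that maximizes $G^d(u^d)$, and call the maximum $\Gamma^*$. For every $j\ne1$,
$$\Gamma^*\le G^j(w^j)\le G^j(u^j)\le\Gamma^*.$$
Equality holds throughout, and strict monotonicity gives $\boldsymbol u=\boldsymbol w$. So the upper limits sum to one, and $(\boldsymbol u,\Gamma^*)$ solves (3.1). The shares converge, because
$$\liminf_T\bar q_T^j\ge1-\sum_{i\ne j}u^i=u^j.$$
Also $\Gamma^*>0$, because $u^j>0$ for some $j\ne1$.

Any vector of shares $\boldsymbol v\ne\boldsymbol u$ with $v^1=1/2$ has $v^j<u^j$ for some $j\ne1$, and therefore
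$$\min_{j\ne1}G^j(v^j)<\Gamma^*.\tag{A.4}$$
This reasoning applies to every solution of (3.1), so two distinct solutions would each have a smaller value than the other. The solution is therefore unique. In particular, $\boldsymbol u=\bar{\boldsymbol q}$ and $\Gamma^*$ do not depend on the sample path.

Since the shares converge, Lemma 2 shows that $p_{T+1}^d$ has a rate along the full sequence, for every $d\ne1$. Step 2 identifies this rate along a subsequence as $G^d(u^d)=\Gamma^*$. This proves claim 2.

**Step 4: posterior regret vanishes at the constrained optimal rate.**

Consider any design, and any subsequence on which $\bar{\boldsymbol q}_T\to\boldsymbol w$ with $w^1=1/2$. Along it, both $W(T)$ and $B(T)$ have rate $\min_{j\ne1}G^j(w^j)$.

For $W(T)$ this follows from (A.1), since $W(T)/(1-p_{T+1}^1)$ lies between $\min_{d\ne1}\Delta^d>0$ and $1$.

For $B(T)$, write $B(T)=\min_d\int g_d\,d\Pi_T$ with $g_d(\boldsymbol x)=\max_jx^j-x^d$, and apply Lemma 2. The set $\{g_1>0\}$ is the union used in (A.1), so the integral for $d=1$ has the stated rate. For $d\ne1$ the integral has rate $0$, since $g_d>0$ near $\boldsymbol\theta$. The minimum of these integrals has the largest of their rates, as required.

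Under exploration sampling, the full sequence of shares converges to $\bar{\boldsymbol q}$, so both rates equal $\Gamma^*$. Under any design with $\bar q_T^1\to1/2$, take a subsequence that attains either upper limit in claim 3, and refine it so that the shares converge to some $\boldsymbol w$. By (A.4), that upper limit is at most $\Gamma^*$, and is strictly smaller if $\boldsymbol w\ne\bar{\boldsymbol q}$. This proves claim 3. □

### A.3 Proof of Proposition 1

1. The argument is a change of measure in the manner of Lai and Robbins (1985). Put $b=\theta^2=\theta^3$ and take $0<\epsilon<1-b$. Let $\boldsymbol\theta'=(0,\,b+\epsilon,\,\theta^3,\dots,\theta^k)$. Theorem 1 applies to $\boldsymbol\theta'$, with treatment 2 as the best. Write $\Gamma'$ for the resulting rate, and $v\le1/2$ for the limiting share of treatment 1.

   Equation (3.1) for treatment 3, with the trial value $y=b$, gives $\Gamma'\le\frac12K(b+\epsilon,b)$. The same equation for treatment 1, with Pinsker's inequality $K(a,y)\ge2(a-y)^2$, gives
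   $$\Gamma'\ge\min_y2v\big[(b+\epsilon-y)^2+y^2\big]\ge vb^2.$$
   Hence $v\to0$ as $\epsilon\to0$.

   Let $E_T=\{d_T^*=2,\ r_T^1=0,\ \bar q_T^1\le v+\epsilon\}$. Under $\boldsymbol\theta'$ the shares converge and, by Step 1, the posterior means are consistent. So $P_{\boldsymbol\theta'}(E_T)\to1$.

   Now compare the probabilities of a history in $E_T$ under $\boldsymbol\theta$ and $\boldsymbol\theta'$. The assignment probabilities cancel from the ratio. Each observation of treatment 1 contributes $1-\theta^1$, each observation of treatment 2 contributes at least $b/(b+\epsilon)$, and all others contribute $1$. Thus, under $\boldsymbol\theta$,
   $$R(T)\ge(\theta^1-b)\,P_{\boldsymbol\theta'}(E_T)\Big[(1-\theta^1)^{v+\epsilon}\,\frac b{b+\epsilon}\Big]^{NT}.$$
   It follows that $\liminf_TR(T)^{1/(NT)}$ is at least the term in brackets, which tends to $1$ as $\epsilon\to0$. Since $R(T)\le1$, the rate of $R(T)$ is $0$.

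2. Since $K(a,1/2)\le\log2$ for all $a$, we have $\Gamma^*\le\log2$. Under the fixed assignment, the three posterior means are $\frac{1+r_T^1}{2+3T}$, $\frac1{2+2T}$ and $\frac1{2+T}$. Treatment 1 is therefore chosen whenever $r_T^1\ge2$. Hence
   $$R(T)\le P(r_T^1\le1)=(1+24T)\,9^{-3T}=(1+24T)\,3^{-NT},$$
   and $\liminf_T-\frac1{NT}\log R(T)\ge\log3>\Gamma^*$. □
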